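\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{Shortest paths from a matrix inverse:\\ a proof without infinite sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a finite, strongly connected directed graph with adjacency matrix $\mathbf A$. Jing and Meister showed that, for all sufficiently small $\gamma>0$, its distances are
$$
D_{ij}=\left\lceil \log_\gamma\left[(\mathbf I-\gamma\mathbf A)^{-1}\right]_{ij}\right\rceil ,
$$
and that a limiting form of this identity holds for positive real edge weights. Here we obtain both statements from one change of variables. Once each unknown is divided by its predicted size, the linear system becomes triangular at $\gamma=0$, and the theorem follows from the continuity of matrix inversion. No expansion over walks is needed. For unweighted graphs we also give short proofs of their explicit ranges for $\gamma$. On undirected trees the range we obtain is larger than theirs, and it is exact for stars.
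\end{abstract}

\section{Introduction}

A recurrent network of linear units solves a system of linear equations as it settles. Finding shortest paths looks like a different kind of task, because it calls for minima where the network offers only sums. Jing and Meister~\cite{JM} connected the two. If the network is wired like the graph and its gain $\gamma$ is small, then the signal at distance $D$ from a driven node is of order $\gamma^D$, so a logarithm reveals the distance.

Their proof writes the signal as an infinite sum over walks and shows that the shortest ones dominate. Related limits were obtained earlier from the same expansion~\cite{Cheb,Fran}. On this route one must show that the sum converges and control its tail. In~\cite{JM} this is done in turn for unit, integer and real weights, and once more, by a double induction, for trees. We work with the $N$ network equations themselves, after a rescaling borrowed from shortest-path algorithms and min-plus perturbation theory~\cite{Johnson,ABG}.

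We first write down the equations. Then we prove the main theorem, for all positive real weights at once. Next we recover the explicit conditions on the gain in Theorems 1--3 of~\cite{JM}. We close by comparing the argument with earlier ones.

\section{The network equations}\label{sec:network}

All graphs are strongly connected, with finitely many nodes $N\ge2$ and no loops or multiple edges. An edge $k\to i$ has a real weight $W_{ik}>0$, and $W_{ik}=\infty$ if that edge is absent. Let $D_{ij}$ be the length of a shortest path from $j$ to $i$, and let $S_{ij}\ge1$ be the number of such paths. In particular $D_{jj}=0$ and $S_{jj}=1$.

For a gain $0<\gamma<1$, let $\gamma^{\mathbf W}$ be the matrix with entries $\gamma^{W_{ik}}$, where $\gamma^\infty=0$. In an unweighted graph every edge has weight $1$, so $\gamma^{\mathbf W}=\gamma\mathbf A$. Following~\cite{JM}, set
\begin{equation}
\mathbf Y=\left(\mathbf I-\gamma^{\mathbf W}\right)^{-1},\qquad R_{ij}(\gamma)=\log_\gamma Y_{ij},
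\end{equation}
and call $R_{ij}$ the \textbf{R-distance}. It is defined when the inverse exists and has positive entries.

From now on fix a source node $j$, and abbreviate $D_i=D_{ij}$ and $S_i=S_{ij}$. Consider the system
\begin{equation}\label{eq:y}
y_i=\delta_{ij}+\sum_{k\to i}\gamma^{W_{ik}}\,y_k \qquad (i=1,\dots,N).
\end{equation}
In words, each node adds up the attenuated signals of its predecessors, and the source receives an extra unit of drive. The matrix $\mathbf Y$ exists exactly when this system has a unique solution, and then $y_i=Y_{ij}$.

\section{The limit of vanishing gain}\label{sec:limit}

The main result of~\cite{JM}, namely the formula in their abstract together with their Eqns 7 and 26 and Appendix A.1, is contained in the following statement.

\begin{theorem}\label{thm:main}
On a strongly connected graph with positive real weights, the R-distance is defined for all sufficiently small $\gamma>0$, and $R_{ij}(\gamma)\to D_{ij}$ as $\gamma\to0$. If the weights are integers, then for all sufficiently small $\gamma>0$ one has $\lceil R_{ij}(\gamma)\rceil=D_{ij}$ for every pair $i,j$.
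\end{theorem}

\begin{proof}
Substitute $y_i=\gamma^{D_i}z_i$. Since $D_j=0$, Eqn~\ref{eq:y} is equivalent to
\begin{equation}\label{eq:z}
z_i=\delta_{ij}+\sum_{k\to i}\gamma^{\,D_k+W_{ik}-D_i}\,z_k .
\end{equation}
By the triangle inequality, no exponent is negative. Call an edge \emph{tight} if its exponent is zero, that is, if it is the last edge of a shortest path from $j$. As $\gamma\to0$ the coefficients of all other edges vanish, leaving the system
\begin{equation}\label{eq:limit}
z_i=\delta_{ij}+\sum_{k\to i\ \mathrm{tight}}z_k .
\end{equation}
A tight edge has $D_k<D_i$. So with the nodes sorted by distance, this system is triangular with determinant $1$. Its solution is $z_i=S_i$, as one sees by grouping shortest paths according to their last edge.

The determinant and the inverse of a matrix are continuous. Hence Eqn~\ref{eq:z} has a unique solution for small $\gamma$, and $z_i\to S_i\ge1$. Therefore
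\begin{equation}\label{eq:R}
R_{ij}(\gamma)=D_{ij}+\frac{\ln z_i}{\ln\gamma}\ \longrightarrow\ D_{ij}.
\end{equation}

For the rounding, note that whenever $z$ is nonnegative we may drop the non-tight terms of Eqn~\ref{eq:z} and conclude, by induction along the sorted order, that
\begin{equation}\label{eq:lower}
z_i\ge S_i\ge1 .
\end{equation}
Thus $R_{ij}\le D_{ij}$ for small $\gamma$. There are finitely many pairs, so for small $\gamma$ all of them satisfy $D_{ij}-1<R_{ij}\le D_{ij}$.
\end{proof}

\begin{example}
Take the edges $1\to2$, $2\to3$, $1\to3$, $3\to1$, with weights $1$, $1$, $\pi$, $\sqrt2$, and the source $j=1$. Walks from the source have infinitely many different lengths, but Eqn~\ref{eq:z} is just
$$
z_1=1+\gamma^{2+\sqrt2}z_3,\qquad z_2=z_1,\qquad z_3=z_2+\gamma^{\pi-2}z_1 .
$$
At $\gamma=0$ this reads $z_3=z_2=z_1=1$. \qed
\end{example}

\section{Explicit ranges for the gain}\label{sec:finite}

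The proof of the main theorem is complete. We now ask how small the gain has to be. As in~\cite{JM}, we treat this question on unweighted graphs, with diameter $d$ and largest out-degree $\Delta$. The R-distance is \textbf{globally correct} if it is defined and $\lceil R_{ij}\rceil=D_{ij}$ for all $i,j$. By the equality in Eqn~\ref{eq:R}, this means that for every source, Eqn~\ref{eq:z} has a unique solution and
\begin{equation}\label{eq:goal}
1\le z_i<1/\gamma\qquad\text{for all } i .
\end{equation}

In place of continuity we use a standard fact~\cite{BP}, whose proof we include.

\begin{lemma}\label{lem:pos}
Let $\mathbf Q$ be a nonnegative square matrix. If all its row sums, or all its column sums, are less than $1$, then $\mathbf I-\mathbf Q$ has a nonnegative inverse.
\end{lemma}

\begin{proof}
By transposition it suffices to treat row sums. Suppose $x=b+\mathbf Qx$ with $b\ge0$. If the smallest entry $x_i$ were negative, we would have $x_i\ge x_i\sum_kQ_{ik}>x_i$. So $x\ge0$. Taking $b=0$ and applying this to $\pm x$ gives invertibility. Taking unit vectors for $b$ shows that the inverse is nonnegative.
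\end{proof}

\subsection{A necessary condition from multiple shortest paths}

Let $S_{\max}=\max_{i,j}S_{ij}$. If the R-distance is globally correct, Eqns~\ref{eq:lower} and~\ref{eq:goal} give $S_i\le z_i<1/\gamma$ for every source. Hence
\begin{equation}\label{eq:necessary}
\gamma<1/S_{\max},
\end{equation}
which is Theorem 1 of~\cite{JM}.

\subsection{A sufficient condition from degree and diameter}

The next bound comes from the fact that each node passes on at most a fraction $\gamma\Delta$ of its signal.

\begin{theorem}[{\cite[Theorem 2]{JM}}]\label{thm:general}
On an unweighted, strongly connected graph, every gain $0<\gamma<1/(\Delta+\Delta^{d-1})$ gives a globally correct R-distance.
\end{theorem}

\begin{proof}
The column sums of $\gamma\mathbf A$ are at most $\gamma\Delta<1$. So $y$ exists and is nonnegative by Lemma~\ref{lem:pos}, and $z_i\ge1$ by Eqn~\ref{eq:lower}. Let $T_r=\sum_{i:\,D_i\ge r}y_i$ be the total signal at distance $r$ or more. Every edge $k\to i$ has $D_k\ge D_i-1$, so Eqn~\ref{eq:y} gives
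$$
T_0\le1+\gamma\Delta\,T_0,\qquad
T_r\le\gamma\Delta\,T_{r-1}\quad(r\ge1),\qquad
y_i\le\gamma\,T_{D_i-1}\quad(i\ne j).
$$
The last two inequalities give $z_i\le\Delta^{D_i-1}T_0$ for $i\ne j$, and at the source $z_j=y_j\le T_0$. With the first inequality, every node satisfies $z_i\le\Delta^{d-1}/(1-\gamma\Delta)<1/\gamma$.
\end{proof}

\subsection{A wider range on trees}

On an undirected tree, where each edge can be used in both directions, the rescaled equations telescope.

\begin{theorem}\label{thm:tree}
On an unweighted undirected tree, let $K=\min\{N-1,\ \Delta(d+1)\}$. Every gain $\gamma>0$ with $\gamma+K\gamma^2<1$ gives a globally correct R-distance.
\end{theorem}

\begin{proof}
Root the tree at $j$. In Eqn~\ref{eq:z}, the edge from the parent of $i$ has exponent $0$, and the edges from its children have exponent $2$. Adding the equations along the path from $j$ to $i$ gives
\begin{equation}\label{eq:tree}
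z_i=1+\gamma^2\sum_{k\in C_i}z_k ,
\end{equation}
where $C_i$ is the set of all children of nodes on that path. This system is equivalent to Eqn~\ref{eq:z}, which one recovers by subtracting the parent's equation. Since $|C_i|\le K$ and $K\gamma^2<1$, Lemma~\ref{lem:pos} shows that the solution is unique and nonnegative. So $z_i\ge1$, and the largest entry $M$ satisfies $M\le1+K\gamma^2M$. Hence $M\le1/(1-K\gamma^2)<1/\gamma$.
\end{proof}

The hypothesis of Theorem 3 in~\cite{JM} is equivalent to $\gamma+\Delta(d+2)\gamma^2<1$, so that theorem follows.

\begin{example}
On a star, $K=N-1$. With the source at the center, every $C_i$ consists of all the other nodes, and Eqn~\ref{eq:tree} gives $(1-K\gamma^2)z_i=1$. Then Eqn~\ref{eq:goal} forces $\gamma+K\gamma^2<1$. So for stars, Theorem~\ref{thm:tree} gives the exact range of correct gains. \qed
\end{example}

\subsection{From trees to graphs with few shortest paths}

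The telescoping step inverts the triangular part of Eqn~\ref{eq:z}, and this can be done on any graph. As a by-product, the necessary condition in Eqn~\ref{eq:necessary} turns out to be sufficient up to a factor $1+\Delta(d+1)$.

\begin{theorem}\label{thm:few}
On an unweighted, strongly connected graph, every gain $\gamma>0$ with $\gamma\,S_{\max}\bigl(1+\Delta(d+1)\bigr)<1$ gives a globally correct R-distance.
\end{theorem}

\begin{proof}
Reversing all edges transposes $Y_{ij}$, $D_{ij}$ and $S_{ij}$, so we may assume instead that $\Delta$ bounds the in-degrees. Write Eqn~\ref{eq:z} as $z=e_j+\mathbf Bz+\mathbf Ez$, where $e_j$ is the $j$-th unit vector, $\mathbf B$ holds the tight edges, and $\mathbf E$ holds the others. The row sums of $\mathbf E$ are at most $\gamma\Delta$. Multiplying by $(\mathbf I-\mathbf B)^{-1}=\mathbf I+\mathbf B+\dots+\mathbf B^d$ gives the equivalent system
$$
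z_i=S_i+[\mathbf Qz]_i,\qquad \mathbf Q=(\mathbf I+\mathbf B+\dots+\mathbf B^d)\,\mathbf E .
$$
The sum of row $i$ of $\mathbf B^r$ counts the paths of $r$ tight edges that end at $i$. Each forms the last $r$ edges of some shortest path from $j$ to $i$, so there are at most $S_{\max}$ of them. Hence the row sums of $\mathbf Q$ are at most $\theta=(d+1)S_{\max}\gamma\Delta<1-\gamma S_{\max}$. By Lemma~\ref{lem:pos} the solution is unique and nonnegative, so $z_i\ge1$. Its largest entry satisfies $M\le S_{\max}+\theta M$, whence $M<1/\gamma$.
\end{proof}

\section{Discussion}

\subsection{Related work}

Theorems~\ref{thm:main} and~\ref{thm:general}, Eqn~\ref{eq:necessary}, and Theorem~\ref{thm:tree} with $\Delta(d+2)$ in place of $K$ are results of Jing and Meister~\cite{JM}, who build on an argument of Crane, Weischedel and Wardetzky~\cite{Crane}. Chebotarev~\cite[Theorems 3 and 5]{Cheb} had earlier proved the corresponding limits, unweighted and weighted, for a normalized version of $\log Y_{ij}$ on undirected graphs. Fran\c{c}oisse et al.~\cite{Fran} obtained such a limit on directed graphs, for a distance built from a Gibbs distribution on walks. Both works start from a sum over all walks. There is also a finite min-plus counterpart, in which the tropical adjugate equals the matrix of distances (see~\cite{AGG}). To transfer it to the ordinary inverse, one would expand the cofactors over permutations and rule out cancellation among the leading terms.

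The ingredients of our proof are classical. The exponents in Eqn~\ref{eq:z} are reduced edge lengths, as in Johnson's algorithm~\cite{Johnson}. In multiplicative form, the substitution is a diagonal scaling of the type introduced by Fiedler and Pt\'ak (see~\cite{Sergeev}). Akian, Bapat and Gaubert~\cite{ABG} use such scalings to isolate the dominant entries of a matrix in eigenvalue perturbation problems; this is the closest precedent we know for the method. Eqn~\ref{eq:limit} is the usual recursion for counting shortest paths~\cite{Brandes}. What we add is the observation that these tools alone prove the R-distance theorem, together with the improved ranges in Theorems~\ref{thm:tree} and~\ref{thm:few}.

\subsection{What has been simplified}

The proof of Theorem~\ref{thm:main} uses the triangle inequality, a triangular system, and continuity. It needs no Neumann series, spectral radius, exchange of limits or tail estimate. Real weights cost nothing extra, because the lengths of non-shortest walks never appear. The same substitution replaces the double induction for trees by one telescoping sum.

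Two special cases already had short proofs, and there the saving is modest. The unweighted limit can be read off from the leading term of a power series~\cite{Cheb}. Likewise, the original proof of Theorem~\ref{thm:general} is brief once the walk expansion is in place. Our proof reaches the same off-diagonal estimate without the expansion. It also covers $i=j$, where the bound $\Delta^{k-1}$ on the number of $k$-step walks used in~\cite{JM} does not apply at $k=0$. We have not revisited the results of~\cite{JM} on greedy descent or on running time.

\end{document}
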